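# A Short Convergence Proof for Structured Variational Inference in Community Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variational inference with pairwise structure (VIPS) modifies mean-field inference for the stochastic blockmodel by giving randomly paired nodes a joint distribution. The main theorem of Yin, Wang and Sarkar says that, from a random start, VIPS recovers two equal communities with exponentially small error after two meta iterations. We give a simpler proof. After the first update, we only record which of the four labelings of a pair remain possible, and this record is a table with three rows. The earlier proof assumes that each of the first six updates sees an independent subgraph. We remove this assumption, and we weaken the density condition from $\sqrt n\rho_n=\Omega(\log n)$ to $\sqrt n\rho_n\to\infty$.

## 1 Introduction

Variational inference fits a tractable distribution to a posterior by optimizing a non-convex objective, so its output can depend on where it starts. For the stochastic blockmodel (SBM), mean-field coordinate ascent and its variants converge from informative initializations [2, 4, 5]. From a random initialization, mean-field inference succeeds with non-vanishing probability, but it can also put all nodes in one class [3].

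Yin, Wang and Sarkar [1] proposed VIPS to study whether a little dependence in the variational family cures this. Their Theorem 1 gives recovery after six updates with probability tending to one. Their proof, the only one we know of, expands two projections of each iterate as sums of ratios of exponentials. It uses Gaussian approximations for each of the first three iterates, and it needs both upper and lower estimates to compare logits computed at different times. It also splits the graph into six parts that are treated as independent, although the algorithm does no splitting.

We keep three ingredients of [1]: the decomposition into signal and noise, the four types of pairs, and an antisymmetry of the first two iterates. The simplification comes from three observations.

1. Once the first update has produced a signal, one spectral bound makes the noise negligible for almost all pairs.
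2. The signal is a positive combination of the accuracies in the two communities. Counting the nodes that could still be mislabeled therefore replaces the expansions.
3. At the sixth update, the logit for labeling both nodes 1 exceeds, on the pairs where this is correct, the largest signal its competitors could ever have. Upper estimates on those competitors are unnecessary.

Under the splitting assumption of [1], these observations and Bernstein's inequality complete the proof. One further lemma removes that assumption.

Several of our tools come from work on majority dynamics. The covariance calculation for the first update follows Fountoulakis, Kang and Makai [6]. Amplifying a small bias by a spectral bound is standard there [7, 8]. To avoid splitting, we prescribe the trajectory of one pair, as in the dynamic cavity method [9], and use the fact that only nearly tied nodes react to a single edge (compare the unstable vertices of [8]). Goel and Sah [10] follow majority dynamics for any bounded number of rounds using graph enumeration, which we do not need.

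Section 2 sets up the model and the algorithm, Section 3 states the theorem, and Section 4 discusses its scope. The complete proof is in Appendix A. It uses no lemma from [1] or [3].

## 2 Preliminaries and Proposed Approach

### 2.1 Preliminaries

The $n=2m$ nodes form two communities $G_0,G_1$ of size $m$. The adjacency matrix $A$ is symmetric. Edges are independent, with probability $p$ within a community and $q<p$ across communities. We assume

$$p\asymp q\asymp p-q\asymp\rho_n,\qquad \rho_n\to0,\qquad \sqrt n\,\rho_n\to\infty. \tag{1}$$

The first two conditions are the standing assumptions of [1]. Write $d=n\rho_n$ and $N=n/8$. Throughout, $n$ is large, so $d\ge\sqrt n$. "With high probability" means with probability $1-o(1)$.

### 2.2 Variational inference with pairwise structure

List the nodes in uniformly random order as $z_1,\dots,z_m,y_1,\dots,y_m$. Pair $i$ is $(z_i,y_i)$. A *state* $\omega\in\{00,10,01,11\}$ assigns labels to $z_i$ and $y_i$, in that order. Each state has a *score* $H_i^\omega$, and $H_i^{00}=0$ always. Put

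$$t=\frac12\log\frac{p(1-q)}{q(1-p)},\qquad \lambda=\frac1{2t}\log\frac{1-q}{1-p}.$$

The scores determine a distribution on states and a membership vector $u$:

$$\psi_i^\omega=\frac{e^{2tH_i^\omega}}{\sum_{\omega'}e^{2tH_i^{\omega'}}},\qquad u_{z_i}=\psi_i^{10}+\psi_i^{11},\qquad u_{y_i}=\psi_i^{01}+\psi_i^{11}. \tag{2}$$

Let $x=2u-\mathbf 1$ and $\delta_i=A_{z_iy_i}-\lambda$. Let $M_{ab}=A_{ab}-\lambda$ if $a,b$ lie in different pairs, and $M_{ab}=0$ otherwise. VIPS cycles through the updates

$$H_i^{10}\leftarrow (Mx)_{z_i}-\delta_i,\qquad H_i^{01}\leftarrow (Mx)_{y_i}-\delta_i,\qquad H_i^{11}\leftarrow (Mx)_{z_i}+(Mx)_{y_i}. \tag{3}$$

A *step* performs one of these updates for all $i$ and then recomputes $u$ by (2). Three steps make a meta iteration. We write $u^k$ and $x^k$ for the vectors after step $k$. This is Algorithm 1 of [1], whose logits are $\theta^\omega=2tH^\omega$ and whose $u_3^{(2)}$ is our $u^6$.

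### 2.3 Signal and noise

The *type* of a pair is its correct state, and $C_\omega$ is the set of pairs of type $\omega$. For $x\in[-1,1]^n$, define the two accuracies

$$S_1=\sum_{a\in G_1}x_a=4N-2\sum_{a\in G_1}(1-u_a),\qquad S_0=-\sum_{a\in G_0}x_a=4N-2\sum_{a\in G_0}u_a. \tag{4}$$

With $\alpha=p-\lambda$ and $\beta=\lambda-q$, the *signals* are

$$s_1=\alpha S_1+\beta S_0,\qquad s_0=\beta S_1+\alpha S_0. \tag{5}$$

Define the noise $r(x)$ by $(Mx)_a=s_1(x)+r_a(x)$ on $G_1$ and $(Mx)_a=-s_0(x)+r_a(x)$ on $G_0$. Let $R=M-\mathbb EM$, with the expectation taken given the pairing. Only two entries of each row of $M$ were set to zero, so $r(x)=Rx+O(\rho_n)$ entrywise.

Up to noise and $\delta_i$, the scores are given by Table 1. Each column is evaluated at the vector from which that score was last computed.

| Type | $H^{10}$ | $H^{01}$ | $H^{11}$ |
|---|---|---|---|
| 11 | $s_1$ | $s_1$ | $2s_1$ |
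| 10 | $s_1$ | $-s_0$ | $s_1-s_0$ |
| 01 | $-s_0$ | $s_1$ | $s_1-s_0$ |
| 00 | $-s_0$ | $-s_0$ | $-2s_0$ |

*Table 1: The signal in each score.*

## 3 Main results

**Theorem 1 (Recovery after two meta iterations).** *Assume (1). Start all scores at zero, and let the entries of $u^0$ be i.i.d. Bernoulli$(1/2)$, independent of the graph and the pairing. There is a constant $c>0$ such that, with high probability, one of the two vectors $z^*\in\{\mathbf 1_{G_0},\mathbf 1_{G_1}\}$ satisfies*

$$\|u^k-z^*\|_1\le n\exp(-cn\rho_n)\qquad\text{for all }k\ge6.$$

**Remark 1.** This contains Theorem 1 of [1]. Every step uses the same graph $A$, and a single event covers all $k\ge6$.

*Outline of the proof.* The first step creates a signal $\kappa$ with $\sqrt d\ll|\kappa|\ll d$ (Lemma 2). We name the communities so that $\kappa>0$. The noise at a typical node is $O(\sqrt d)$, so for almost all pairs we can read from Table 1 which states survive. The result is Table 2 (Lemma 3).

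| After step | Type 11 | Type 10 | Type 01 | Type 00 | $S_1\ge$ | $S_0\ge$ |
|---|---|---|---|---|---|---|
| 2 | 01 | not 01 | 01 | not 01 | $N$ | $N$ |
| 3 | 11 | not 01 | 01 | 00 or 10 | $2N$ | $0$ |
| 4, 5 | not 00 | 10 | 01 | 00 | $2N$ | $4N$ |

*Table 2: States that can survive, for all but $o(n)$ pairs. The bounds on $S_0,S_1$ hold up to $o(n)$.*

By the last two rows, after step 6 the correct state of every type leads in signal by $\Omega(d)$. The noise is $o(d)$ at every node (Lemma 4), so every pair is then correct, and this persists. Appendix A gives the details.

**Remark 2.** The proof in [1] assumes that the first six steps use independent graphs with edge probabilities $p/6,q/6$, rescaled by 6. In that setting Lemmas 1–3 hold with only the constants changed. Each input $x^k$ is then independent of the matrix applied to it, so the whole proof of Lemma 4 reduces to Bernstein's inequality and a union bound over the nodes.

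The formulas for $t$ and $\lambda$ enter the proof only through Lemma 1. We therefore also obtain the following version of Proposition 2 of [1].

**Corollary 1 (Misspecified parameters).** *Theorem 1 holds when the algorithm uses any deterministic $t\asymp1$ and $\lambda\le(p+q)/2$ with $\lambda-q=\Omega(\rho_n)$.*

## 4 Discussion and Generalizations

The proof shows what the pairing contributes. In the first two iterates, partners have opposite values of $x$. This forces $s_0=s_1$, so the two communities are pushed in opposite directions. The later steps only rule out wrong states.

The density condition in (1) is what lifts the signal above the noise after one step. We do not treat sparser graphs, nor the further results of [1] on biased initializations and jointly updated parameters.

## Appendix A. Proofs of Main Results

We use three published inequalities. Let $X$ be a sum of independent centered variables bounded by 1 in absolute value, with variance $\nu^2>0$. Let $\Phi$ be the standard normal distribution function. The Berry–Esseen theorem gives

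$$\sup_h|\mathbb P(X\le h)-\Phi(h/\nu)|=O(1/\nu). \tag{6}$$

Bernstein's inequality states that $\mathbb P(|X|>h)\le2\exp(-h^2/(2\nu^2+2h/3))$. Since $d\ge\sqrt n$, for $\nu^2=O(d)$ it gives

$$\mathbb P(|X|>d^{2/3})\le \exp(-\Omega(n^{1/6})). \tag{7}$$

Finally, let $B$ be the adjacency matrix of a graph with independent edges of probability at most $p$, where $np\ge\log n$. Then $\|B-\mathbb EB\|=O(\sqrt{np})$ with probability at least $1-1/n$ [11, Theorem 5.2]. Applied to $A$ with the edges inside pairs deleted, this gives, with high probability,

$$\|R\|=O(\sqrt d). \tag{8}$$

We also use $|C_\omega|=N+O_P(\sqrt n)$. Indeed, the number of $z_i$ in $G_1$ is hypergeometric, and given this number so is $|C_{11}|$. These two counts determine the others.

**Lemma 1 (Parameters).** *We have $t\asymp1$, $\alpha\asymp\beta\asymp\rho_n$ and $\alpha\ge\beta>0$.*

*Proof.* Let $w(h)=1/(h(1-h))$. Then $2t=\int_q^pw(h)\,dh$ and $2t\lambda=\int_q^phw(h)\,dh$. On $[q,p]$ we have $w\asymp1/\rho_n$, so $t\asymp1$ and $2t\beta=\int_q^p(h-q)w(h)\,dh\asymp\rho_n$. Since $w$ is decreasing there, the weighted mean $\lambda$ is at most $(p+q)/2$. Hence $\beta\le\alpha\le p-q$. ∎

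After steps 1 and 2 we still have $H^{11}=H^{00}=0$. Thus $x^1$ and $x^2$ satisfy

$$x_{z_i}=-x_{y_i}=\psi_i^{10}-\psi_i^{01},\qquad S_0=S_1=\sum_{i\in C_{10}}x_{z_i}-\sum_{i\in C_{01}}x_{z_i}. \tag{9}$$

In particular $s_0=s_1=(p-q)S_1$ for these two vectors. Let $\kappa=s_0(x^1)=s_1(x^1)$.

**Lemma 2 (The first step).** *We have $s_0(x^0),s_1(x^0)=o_P(\sqrt d)$. Moreover, $|\kappa|/\sqrt d\to\infty$ and $\kappa/d\to0$ in probability.*

*Proof.* Both $S_0(x^0)$ and $S_1(x^0)$ are sums of independent signs. So the initial signals are $O_P(\rho_n\sqrt n)=o_P(\sqrt d)$.

Condition on the pairing and on $x^0$. After step 1,

$$x^1_{z_i}=\frac{4F(H_i^{10})-1}{3},\qquad F(h)=\frac{e^{2th}}{3+e^{2th}}.$$

Here $F$ is the distribution function of a variable $\Lambda$ with $\mathbb E|\Lambda|=O(1)$, which we take independent of everything else.

For $i\in C_{10}\cup C_{01}$ we have $H_i^{10}=\mu_i+(Rx^0)_{z_i}+O(1)$, where $\mu_i=s_1(x^0)$ on $C_{10}$ and $\mu_i=-s_0(x^0)$ on $C_{01}$. The entries of $x^0$ are $\pm1$, so in both cases the middle term has variance

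$$\nu^2=(m-1)\big(p(1-p)+q(1-q)\big)\asymp d.$$

Apply (6) given $\Lambda$. Since $\Phi$ is Lipschitz,

$$\mathbb EF(H_i^{10})=\mathbb P(\Lambda\le H_i^{10})=\Phi(\mu_i/\nu)+O(d^{-1/2}). \tag{10}$$

Changing one edge moves $H_i^{10}$ by at most 1, so (10) also holds conditionally on any one entry of $A$. For $i\ne j$, the scores $H_i^{10}$ and $H_j^{10}$ are independent given $A_{z_iz_j}$. The covariance of $F(H_i^{10})$ and $F(H_j^{10})$ is therefore that of their conditional means, which is $O(1/d)$. Hence $S_1(x^1)$ has variance $O(n+n^2/d)=O(n^2/d)$. By (9), (10) and Chebyshev's inequality,

$$S_1(x^1)=\frac{4N}3\left[\Phi\Big(\frac{s_1(x^0)}\nu\Big)-\Phi\Big(-\frac{s_0(x^0)}\nu\Big)\right]+O_P\Big(\frac n{\sqrt d}\Big).$$

Now remove the conditioning. Both arguments of $\Phi$ are $o_P(1)$. Their difference is $(p-q)\sqrt n\,\zeta/\nu$, where $\zeta=(S_0(x^0)+S_1(x^0))/\sqrt n$ is asymptotically standard normal. By the mean value theorem, for some deterministic $b_n\asymp1$,

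$$\kappa/\sqrt d=(b_n+o_P(1))\,\sqrt n\rho_n\,\zeta+O_P(1).$$

Both claims about $\kappa$ follow, because $1\ll\sqrt n\rho_n\ll\sqrt d$. ∎

Exchanging the names of $G_0$ and $G_1$ changes the sign of $\kappa$ and leaves $R$, $r$ and the algorithm unchanged. From now on, for each outcome, we choose the names so that $\kappa\ge0$. We never condition on this choice.

**Lemma 3 (Elimination of states).** *With high probability, $x^2,\dots,x^5$ satisfy the bounds on $S_0,S_1$ in Table 2, up to $o(n)$.*

*Proof.* Let $\varepsilon\to0$ sufficiently slowly. With high probability, (8) holds, $|C_\omega|=N+o(n)$, the initial signals are at most $\sqrt d$ in absolute value, and $\varepsilon^{-2}\sqrt d\le\kappa\le\varepsilon d$. The rest of the proof is deterministic on this event.

By (8), $\|r(x)\|_2^2=O(nd)$ for every $x\in[-1,1]^n$. So only $O(\varepsilon^2n)$ nodes have $|r_a(x^k)|>\varepsilon\kappa$ for some $k\le4$. Their pairs contribute $o(n)$ to $S_0$ and $S_1$, and we ignore them. For the other pairs, every updated score agrees with Table 1 up to $o(\kappa)$.

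Call a state *eliminated* if another state beats its score by at least $\kappa/2$. Its probability is then at most $e^{-t\kappa}=o(1)$.

*Step 2.* Up to $o(\kappa)$, the score $H^{01}$ is $\kappa$ if $y_i\in G_1$ and $-\kappa$ otherwise, and the other scores are zero. This gives the states in the first row. By (9), $x_{z_i}\ge-o(1)$ on $C_{10}$ and $x_{z_i}=-1+o(1)$ on $C_{01}$. Hence $S_0=S_1\ge N-o(n)$.

*Step 3.* Now $s_0(x^2)=s_1(x^2)=\Omega(d)\gg\kappa$. So state 11 eliminates all others on type 11 and is eliminated on type 00. On types 10 and 01 its score stays $o(\kappa)$. This gives the states in the second row. In $G_1$ they can mislabel only the $z$-nodes of type 10. In $G_0$ they can mislabel only the $y$-nodes of type 10 and the $z$-nodes of type 00. By (4), $S_1\ge2N-o(n)$ and $S_0\ge-o(n)$.

*Steps 4 and 5.* By (5) and the bounds from the preceding step, the input has $s_0,s_1\ge2\beta N-o(d)\gg\kappa$. After the update, both $H^{10}$ and $H^{01}$ therefore have absolute value at least $\kappa-o(\kappa)$. The first is positive exactly when $z_i\in G_1$, and the second exactly when $y_i\in G_1$. The score $H^{11}$ is unchanged since step 3.

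Thus only the correct state survives on types 10, 01 and 00, and state 00 is eliminated on type 11. The surviving states mislabel no node of $G_0$, and in $G_1$ at most one node per pair of type 11. By (4), $S_1\ge2N-o(n)$ and $S_0\ge4N-o(n)$. ∎

The next lemma replaces graph splitting. The idea is that the iterates can be computed while reading only a few entries of any given row of $A$.

**Lemma 4 (Uniform noise bound).** *We have $\max_{k\le5}\|Rx^k\|_\infty=o_P(d)$.*

*Proof.* **Rounding.** Run five steps of the algorithm, but after each step round the entries of $x$ to the nearest point of $\Gamma=[-1,1]\cap(3n^5)^{-1}\mathbb Z$. Call the resulting vectors $\hat x^k$. The map (2) is $O(1)$-Lipschitz, so $e_k=\max_{l\le k}\|\hat x^l-x^l\|_\infty$ satisfies $e_0=0$ and $e_k\le O(n)e_{k-1}+n^{-5}$. Thus $e_5=O(1/n)$, and it suffices to bound $R\hat x^k$.

Call a state *active* if it is 00 or its score has been updated at least once. Let $L=\log^2n$. A pair is *tied* at step $k$ if two of its active scores are within $L$ of each other. We use the following fact.

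(∗) If the active scores of a pair at step $k$ are more than $L-4$ apart from one another, then its two rounded entries lie in $\{0,\pm\frac13,\pm1\}$ and are determined by which active score is largest.

Indeed, $\psi_i$ is then within $o(n^{-5})$ of the uniform distribution on the states of maximal score. This set is either a single state, or 00 together with the inactive states.

**Revealing one row.** Fix a node $a$ and a sequence $\tau\in\Gamma^{10}$. The *$\tau$-run* is the rounded run in which the two entries of the pair containing $a$, at steps $1,\dots,5$, are overwritten by $\tau$. We also write $\hat x^k$ for its iterates.

Reveal the pairing, $x^0$, and all edges except the $A_{ab}$ with $b$ outside the pair of $a$. We compute the $\tau$-run step by step. Suppose $\hat x^0,\dots,\hat x^{k-1}$ are known, and consider another pair $j$ whose two bits $A_{az_j},A_{ay_j}$ are still hidden. Its scores at step $k$ are known functions of these bits, and changing the bits moves each score by at most 2.

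- If all four values of the bits give a tie, reveal the bits.
- Otherwise keep them hidden. For all four values, the active scores have the same order and gaps above $L-4$, so (∗) determines the entries of pair $j$.

In this way $\hat x^k$ becomes known. Let $\mathcal F_k$ be the information revealed through step $k$. Let $Q_k$ be the set of $b$ for which $A_{ab}$ was revealed during steps $1,\dots,k$, with $Q_0=\emptyset$. By construction:

1. $\hat x^k$ is $\mathcal F_k$-measurable, and $Q_k$ is $\mathcal F_{k-1}$-measurable.
2. Given $\mathcal F_k$, the hidden bits are independent with their original laws.
3. Every node of $Q_k$ lies in a pair that is tied at some step $l\le k$ of the $\tau$-run.

**Ties are rare.** Let $T_k$ be the set of nodes whose pair is tied at some step $l\le k$ of the rounded run, with $T_0=\emptyset$. We show by induction that $|T_k|=o_P(n)$ for $k\le5$.

Assume this for $k-1$. Then the rounded run satisfies, with high probability,

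$$\sum_{b\notin T_{k-1}}(\hat x_b^l)^2\ge n/20\qquad\text{for all }l<k. \tag{11}$$

For $l=0$ all entries are $\pm1$. For $l=1$, the entries of untied pairs have absolute value at least $1/3$. For $l\ge2$, Lemma 3 gives $\|x^l\|_1\ge S_0+S_1\ge n/4-o(n)$, so $\|x^l\|_2^2\ge n/16-o(n)$.

Fix a pair $i$, two states active at step $k$, and $\tau\in\{0,\pm\frac13,\pm1\}^{10}$. Let $a$ be a node of the pair that the two states label differently. By (3), exactly one of the two scores uses row $a$ of $M$. So in the $\tau$-run their difference at step $k$ is, for a fixed $l<k$,

$$\pm\sum_{b\notin Q_{k-1}}R_{ab}\hat x_b^l+(\text{an }\mathcal F_{k-1}\text{-measurable term}).$$

Consider the event that this difference lies in $[-L,L]$ and that $\sum_{b\notin Q_{k-1}}(\hat x_b^l)^2\ge n/20$. The second condition is $\mathcal F_{k-1}$-measurable and makes the conditional variance $\Omega(d)$. By (6), the event has probability $O(L/\sqrt d)$.

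Now suppose that (11) holds and that pair $i$ is first tied at step $k$ of the rounded run. By (∗), its entries at steps $1,\dots,k-1$ agree with one of these sequences $\tau$. That $\tau$-run has the same scores as the rounded run through step $k$, and $Q_{k-1}\subseteq T_{k-1}$. So one of the $O(1)$ events just considered occurs. Summing over $i$,

$$\mathbb E\big[\,|T_k\setminus T_{k-1}|\;\mathbf 1_{\{(11)\text{ holds}\}}\big]=O(nL/\sqrt d)=o(n).$$

Markov's inequality completes the induction.

**Bounding the noise.** Fix $a$, $k\le5$ and any $\tau\in\Gamma^{10}$. Since $|R_{ab}|\le R_{ab}+2p$, the $\tau$-run satisfies

$$|(R\hat x^k)_a|\le\Big|\sum_{b\notin Q_k}R_{ab}\hat x_b^k\Big|+\sum_{l=1}^k\ \sum_{b\in Q_l\setminus Q_{l-1}}R_{ab}+2p|Q_k|.$$

By properties 1 and 2, inequality (7) applies to the first sum given $\mathcal F_k$, and to the sum over $Q_l\setminus Q_{l-1}$ given $\mathcal F_{l-1}$. There are only polynomially many triples $(a,k,\tau)$. So with high probability the right side is at most $6d^{2/3}+2p|Q_k|$ for all of them.

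For each $a$, take $\tau$ to be the actual rounded trajectory of its pair. The $\tau$-run is then the rounded run, and $Q_k\subseteq T_5$. Hence $\|R\hat x^k\|_\infty\le6d^{2/3}+2p|T_5|=o_P(d)$. ∎

**Proof of Theorem 1.** Let $z^*=\mathbf 1_{G_1}$ and $v=2z^*-\mathbf 1$. Up to sign, $v$ is deterministic, so (7) gives $\|Rv\|_\infty\le d^{2/3}$ with high probability. Work on this event and those of Lemmas 3 and 4.

Put $\gamma=\beta N\asymp d$ and $D=4N(\alpha+\beta)$. Since $S_0,S_1\le4N$, every $x\in[-1,1]^n$ has $s_0,s_1\le D$. Consider two conditions on $x$:

$$\text{(a)}\quad s_0,s_1\ge\gamma\ \text{ and }\ \|r(x)\|_\infty\le\gamma/20;\qquad\qquad\text{(b)}\quad 2s_1\ge D+\gamma\ \text{ and }\ s_1-s_0\le\gamma/2.$$

By Lemmas 3 and 4, the vectors $x^3,x^4,x^5$ satisfy (a). The bounds in the last row of Table 2 imply

$$2s_1\ge4N\alpha+8N\beta-o(d)=D+4\gamma-o(d),\qquad s_1-s_0=(\alpha-\beta)(S_1-S_0)\le o(d).$$

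So $x^5$ satisfies (b). Any $x\in[-1,1]^n$ with $\|x-v\|_1\le1$ obeys the same bounds and has $\|Rx\|_\infty\le d^{2/3}+1$. It therefore satisfies both (a) and (b).

Let $k\ge6$, and assume inductively that $\|x^l-v\|_1\le1$ for $6\le l<k$. The three scores in use after step $k$ were computed from $x^{k-3},x^{k-2},x^{k-1}$, which all satisfy (a). The score $H^{11}$ was computed from some $x^l$ with $l\ge5$, which also satisfies (b). Table 1 now gives:

- On type 11, the correct state has signal at least $D+\gamma$, and the others at most $D$.
- On types 10 and 01, the correct state has signal at least $\gamma$, and the others at most $\gamma/2$.
- On type 00, the correct state has signal $0$, and the others at most $-\gamma$.

Every score is within $\gamma/10$ of its signal. So in every pair the correct state leads by at least $\gamma/4$, and (2) yields

$$\|u^k-z^*\|_1\le3ne^{-t\gamma/2}.$$

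In particular $\|x^k-v\|_1\le1$, which continues the induction. Since $t\gamma\asymp n\rho_n\to\infty$, the theorem follows. ∎
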